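\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Hsp}{\mathsf H}
\newcommand{\Vsp}{\mathsf V}
\newcommand{\Hm}{\mathsf H_m}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\Lb}{\overline L^2}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}

\title{Consistency of Functional Flow Matching\\ from the Normal Equations}
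\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional flow matching regresses the velocity of a random function on a
finite observation of that function. Shikhman proved that the regression
targets converge in mean square to the continuum target for every strongly
consistent sequence of finite-rank reconstructions, nested or not. His proof
approximates the continuum target by continuous Hilbert-valued fields. We
give a shorter proof that approximates no field: it inserts two test
functions into the normal equations of the regression. The same proof
applies to point sensors. We also show that the error bound previously
obtained for orthogonal projections holds for all the finite-rank
reconstructions in question. Finally, we reprove the Wasserstein bound for
the generated distribution, with the original hypotheses and constants,
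using neither the continuity equation nor the superposition principle.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A functional flow matching model \cite{kerrigan} is defined on a Hilbert
space but trained on finitely many numbers per sample. If $X_t$ is the
interpolating process, $U_t$ its time derivative, and $A_m$ a finite-rank
reconstruction, then the ideal and the implemented regressions have solutions
\[
 v^\star(t,X_t)=\Ee[U_t\mid X_t],
 \qquad
 v_m^\star(t,A_mX_t)=\Ee[A_mU_t\mid A_mX_t].
\]
The main theorem of Shikhman \cite[Theorem~5.2]{shikhman} states that the
second converges to the first in $L^2$ whenever $A_m\to I$ strongly. It
assumes no continuity of $v^\star$ and no inclusion between the observations
at different levels.

The proof in \cite{shikhman} has three stages. It factors the finite target
through an auxiliary conditional expectation. It shows that this auxiliary
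variable converges, using the density of bounded continuous Hilbert-valued
functions in $L^2$. It then estimates the error from reconstructing the
output.

We work directly with the equations that define the finite target. They say
that the target and the label $A_mU_t$ have the same inner product with every
function of the observation. Testing with a continuous function identifies
the weak limit of the targets. Testing with the target itself makes the
convergence strong.

\subsection{Contributions}

\begin{enumerate}[leftmargin=2.1em,itemsep=2pt]
 \item \textbf{Target consistency from one identity.}
 Theorem~\ref{thm:main} is the main theorem of \cite{shikhman} under its
 original hypotheses. The proof needs no density theorem, no auxiliary
 conditional expectation, and no interchange of $A_m$ with conditioning.
 For this reason point sensors require no second convergence argument.
 \item \textbf{A single quantitative bound.}
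 Corollary~\ref{cor:quantitative} replaces the two estimates of
 \cite[Corollary~5.3]{shikhman} by the sharper one, now without the
 assumption that $A_m$ is an orthogonal projection.
 \item \textbf{The generated law without superposition.}
 The other principal result of \cite{shikhman} is an end-to-end Wasserstein
 bound, which is proved there by the superposition principle. We obtain it
 by differentiating the cost of one coupling
 (Theorems~\ref{thm:stability} and~\ref{thm:end-to-end}).
\end{enumerate}

\section{Related Work}
\label{sec:related}

Regression on conditional velocities underlies flow matching \cite{lipman},
rectified flow \cite{liu}, and stochastic interpolants \cite{albergo}; see
\cite{kerrigan,zhang} for Hilbert-space versions. The setting used here is
that of \cite{shikhman}. The results are also due to that paper, apart from
the greater generality of Corollary~\ref{cor:quantitative} and
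Theorem~\ref{thm:stability}.

Conditioning on non-monotone sequences of sigma-algebras is a classical
subject \cite{kudo,alonso}, reviewed in \cite{vidmar}. Dependence on the
conditioning variable is studied in \cite{knudsen}. The closest general
statement we know is due to Domanovitz and Khina
\cite[Theorem~III.4]{domanovitz}. They prove convergence of conditional
expectations of Euclidean random vectors when the observations converge and
are degraded versions of their limit. They also establish continuity of the
optimal risk through separate upper and lower semicontinuity bounds,
extending Wu and Verd\'u \cite{wu}. We use none of these results. Our method
of identifying a weak limit and then testing with the solution is borrowed
from the standard energy argument for Galerkin schemes. The same idea shows
that orthogonal projections converging weakly to an orthogonal projection
converge strongly.

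Wasserstein bounds in terms of the velocity error appear in
\cite[Proposition~3]{albergo} and \cite{benton}, where two flows are compared.
When the population flow need not be unique, \cite{shikhman} and the recent
paper \cite{huang} compare with characteristics of the continuity equation,
which the superposition principle provides \cite{ags,stepanov,zhang}.
Differentiating $W_2$ by moving an optimal coupling is a known technique
\cite[Theorem~8.4.7]{ags}. The resulting derivative formula has been applied
to Euler schemes \cite{alfonsi} and to score-based models \cite{kwon}. We move
the coupling along the given interpolation, so that no characteristics have
to be constructed.

\section{Setting and notation}
\label{sec:setting}

Throughout, $\Hsp$ is a real separable Hilbert space, $0<T\le1$, and
$(\Omega,\mathcal A,\Pp)$ is a complete probability space.

\subsection{The interpolation and its target}

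\begin{assumption}[Interpolation]
\label{ass:interpolation}
The processes $X,U:[0,1]\times\Omega\to\Hsp$ are jointly measurable,
$X_t=X_0+\int_0^tU_s\dd s$ for all $t$ almost surely, and
\[
 \Ee\norm{X_0}_{\Hsp}^2+\int_0^1\Ee\norm{U_t}_{\Hsp}^2\dd t<\infty .
\]
\end{assumption}

Give $[0,T]\times\Omega$ the probability
$\overline\Pp=T^{-1}\mathrm dt\otimes\Pp$, with expectation $\overline\Ee$ and
time coordinate $\tau$. Norms and inner products without a subscript are
those of $\Lb=L^2(\overline\Pp;\Hsp)$. For a sub-sigma-algebra $\mathcal F$,
conditional expectation is the orthogonal projection onto the closed subspace
$\Lb(\mathcal F)$ of $\mathcal F$-measurable elements. Put
\[
 \xi=(\tau,X_\tau),\qquad \cG=\sigma(\xi),\qquad
 V=v^\star(\xi)=\overline\Ee[U_\tau\mid\cG],
\]
where $v^\star$ is a Borel field.

\subsection{Reconstructions and their targets}

\begin{assumption}[Reconstruction]
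\label{ass:reconstruction}
Each $A_m$ is a bounded linear operator on $\Hsp$ with finite-dimensional
range $\Hm$, and $A_mx\to x$ for all $x\in\Hsp$.
\end{assumption}

At level $m$, put
\[
 \xi_m=(\tau,A_mX_\tau),\qquad \cG_m=\sigma(\xi_m),\qquad
 V_m=v_m^\star(\xi_m)=\overline\Ee[A_mU_\tau\mid\cG_m].
\]
The Banach--Steinhaus theorem gives $C_A=\sup_m\norm{A_m}_{\rm op}<\infty$.
Hence
\begin{equation}
\label{eq:three}
 \cG_m\subseteq\cG,\qquad
 \xi_m\to\xi\ \text{ almost surely},\qquad
 A_mU_\tau\to U_\tau\ \text{ in }\Lb,
\end{equation}
the last by dominated convergence.

\section{Normal equations and conditional-target consistency}
\label{sec:targets}

The main proof uses \eqref{eq:three}, the $\pi$--$\lambda$ theorem, and the
fact that a bounded sequence in a Hilbert space has a weakly convergent
subsequence.

\subsection{Convergence and an error bound}

\begin{theorem}[Conditional-target consistency]
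\label{thm:main}
Under Assumptions~\ref{ass:interpolation} and~\ref{ass:reconstruction},
\[
 \norm{v_m^\star(\tau,A_mX_\tau)-v^\star(\tau,X_\tau)}\longrightarrow0 .
\]
No nesting of the operators or of the sigma-algebras $\cG_m$ is required.
\end{theorem}

\begin{proof}
As an orthogonal projection of $A_mU_\tau$, the target $V_m$ satisfies
$\norm{V_m}\le\norm{A_mU_\tau}$ and the normal equations
\begin{equation}
\label{eq:normal}
 \inner{V_m}{Z}=\inner{A_mU_\tau}{Z}
 \qquad\text{for all }Z\in\Lb(\cG_m).
\end{equation}
In particular, $(V_m)$ is bounded in the Hilbert space $\Lb(\cG)$. Let
$V'\in\Lb(\cG)$ be any weak subsequential limit.

First take $Z=\varphi(\xi_m)h$, with $h\in\Hsp$ and
$\varphi:[0,T]\times\Hsp\to\R$ bounded and continuous. This tends to
$\varphi(\xi)h$ in norm, so \eqref{eq:normal} becomes in the limit
\[
 \overline\Ee\bigl[\varphi(\xi)\inner{V'-U_\tau}{h}_{\Hsp}\bigr]=0 .
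\]
The identity extends to $\varphi=\mathbf 1_F$ for closed $F$, as the bounded
limit of $e^{-k\operatorname{dist}(\cdot,F)}$, and then for Borel $F$ by the
$\pi$--$\lambda$ theorem. This is the defining property of
$\overline\Ee[U_\tau\mid\cG]$. Thus $V'=V$, and the whole sequence converges
weakly to $V$.

Now take $Z=V_m$ in \eqref{eq:normal}:
\[
 \norm{V_m-V}^2=\inner{A_mU_\tau-2V}{V_m}+\norm V^2
 \longrightarrow\inner{U_\tau-V}{V}=0 .\qedhere
\]
\end{proof}

\begin{remark}[Comparison with the original proof]
The density theorem invoked in \cite{shikhman} is derived there from
regularity of measures, Urysohn's lemma, and approximation by simple
functions. The weak limit lets us use a dual, scalar statement instead: a
finite signed measure that annihilates bounded continuous functions is zero.
Its entire proof is the sentence above about $\mathbf 1_F$. The first and
third stages of the original proof are not needed at all. Since only
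\eqref{eq:three} was used, neither linearity nor finite rank plays any
further role.
\end{remark}

For a Lipschitz target, orthogonality in $\Lb$ also gives a rate.

\begin{corollary}[Quantitative bound for every reconstruction]
\label{cor:quantitative}
Suppose in addition that $v^\star(t,\cdot)$ is $L(t)$-Lipschitz for almost
every $t$, with $L$ measurable, and that
\[
 D_m=\frac1T\int_0^TL(t)^2\,\Ee\norm{A_mX_t-X_t}_{\Hsp}^2\dd t<\infty .
\]
Then
\begin{equation}
\label{eq:quantitative}
 \norm{V_m-V}^2\le\norm{(A_m-I)V}^2+D_m .
\end{equation}
\end{corollary}

\begin{proof}
Let $Q_m$ be the orthogonal projection onto $\Lb(\cG_m)$. For
$Z\in\Lb(\cG_m)$, the variable $A_m^*Z$ is $\cG$-measurable and hence
orthogonal to $U_\tau-V$. We may therefore replace $U_\tau$ by $V$ in
\eqref{eq:normal}, which gives $V_m=Q_m(A_mV)$. It follows that
\[
 V_m-V=Q_m(A_mV-V)-(I-Q_m)V .
\]
The two terms are orthogonal. The first has norm at most $\norm{(A_m-I)V}$.
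The norm of the second is the distance from $V$ to $\Lb(\cG_m)$, which is at
most $\norm{v^\star(\xi)-v^\star(\xi_m)}\le\sqrt{D_m}$.
\end{proof}

In \cite[Corollary~5.3]{shikhman}, \eqref{eq:quantitative} is proved for
orthogonal projections. The bound given there for other reconstructions is
$\norm{V_m-V}\le\norm{(A_m-I)V}+C_A\sqrt{D_m}$. It follows from
\eqref{eq:quantitative} because $C_A\ge1$ when $\Hsp\ne\{0\}$.

\subsection{Point sensors}

Reconstructions from point values are bounded only on a space $\Vsp$ of more
regular functions. The next statement contains
\cite[Corollary~5.5]{shikhman}.

\begin{corollary}[Point-sensor consistency]
\label{cor:point}
Let $\iota:\Vsp\to\Hsp$ be a continuous linear embedding of a separable
Hilbert space, and let Assumption~\ref{ass:interpolation} hold in $\Vsp$.
Let $A_m:\Vsp\to\Hsp$ be uniformly bounded linear operators with
$A_mf\to\iota f$ for all $f\in\Vsp$. Define $\xi$, $\cG$, and $V$ from
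$\iota X$ and $\iota U$. Then $V_m\to V$ in $\Lb$.
\end{corollary}

\begin{proof}
It suffices to check \eqref{eq:three}, and its two limits hold as before.
Since $\iota$ is injective, $\iota^*$ has dense range. Each coordinate of
$X_\tau$ in an orthonormal basis of $\Vsp$ is therefore a pointwise limit of
variables $\inner{X_\tau}{\iota^*h}_{\Vsp}=\inner{\iota X_\tau}{h}_{\Hsp}$.
So $X_\tau$ is $\cG$-measurable as a $\Vsp$-valued variable, and
$\cG_m\subseteq\cG$.
\end{proof}

\section{From regression error to the generated distribution}
\label{sec:laws}

This section is independent of Section~\ref{sec:targets}. Write
$\mu_t=\Law(X_t)$ and $\mu_t^m=\Law(A_mX_t)$, and let $W_2$ be the quadratic
Wasserstein distance on $\Hsp$. The continuum and finite risks are
$\cL(w)=\norm{w(\xi)-U_\tau}^2$ and $\cL_m(f)=\norm{f(\xi_m)-A_mU_\tau}^2$.
By the Pythagorean theorem, with $+\infty$ allowed on both sides,
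\begin{equation}
\label{eq:pythagoras}
 \cL(w)-\cL(v^\star)=\norm{w(\xi)-V}^2,\qquad
 \cL_m(f)-\cL_m(v_m^\star)=\norm{f(\xi_m)-V_m}^2 .
\end{equation}

\subsection{Stability by a direct coupling}

We use two textbook facts. First, two laws $\mu,\nu$ on $\Hsp$ with finite
second moments have a $W_2$-optimal coupling \cite[Theorem~4.1]{villani},
which can be written $\mu(\mathrm dx)K(x,\mathrm dy)$ for a probability kernel
$K$ \cite{kallenberg}. Second, the primitive of a Bochner integrable function
has that function as its derivative almost everywhere
\cite[Chapter~II]{diestel}.

We also need the target at a fixed time:
\begin{equation}
\label{eq:fixed-time}
 \Ee[U_t\mid X_t]=v^\star(t,X_t)\qquad\text{for almost every }t\in[0,T].
\end{equation}
Indeed, for Borel $F\subseteq\Hsp$, the function
$t\mapsto\Ee[\mathbf 1_F(X_t)(U_t-v^\star(t,X_t))]$ has integral zero over
every interval, so it vanishes almost everywhere. Apply this to a countable
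algebra generating the Borel sets and use the $\pi$--$\lambda$ theorem.

\begin{assumption}[Stable field]
\label{ass:stable}
The field $w(t,x)$ is measurable in $t$ and, for almost every $t$, is
$L(t)$-Lipschitz in $x$. Moreover, $\int_0^TL(t)\dd t\le\Lambda<\infty$ and
$\int_0^T\norm{w(t,0)}_{\Hsp}\dd t<\infty$.
\end{assumption}

The Carath\'eodory existence theorem gives such a field a unique flow
$\Phi_{t,s}$ from time $t$ to time $s\ge t$. By Gr\"onwall's inequality, these
maps are Lipschitz and have linear growth, uniformly in $t$ and $s$.

\begin{theorem}[Excess risk bounds the Wasserstein error]
\label{thm:stability}
Under Assumptions~\ref{ass:interpolation} and~\ref{ass:stable}, the laws
$\nu_t=(\Phi_{0,t})_\#\mu_0$ satisfy
\[
 \sup_{0\le t\le T}W_2(\nu_t,\mu_t)
 \le Te^{\Lambda}\{\cL(w)-\cL(v^\star)\}^{1/2}.
\]
\end{theorem}

\begin{proof}
Put $Y_t=\Phi_{0,t}(X_0)$ and
\[
 \rho(t)=W_2(\nu_t,\mu_t),\qquad
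 \epsilon(t)=\norm{w(t,X_t)-v^\star(t,X_t)}_{L^2(\Pp;\Hsp)} .
\]
By Fubini's theorem and linear growth, $X$ and $Y$ are Bochner primitives in
$L^2(\Pp;\Hsp)$ of $U_t$ and $w(t,Y_t)$. The sum of their $L^2$ increments
bounds $\abs{\rho(s)-\rho(t)}$, so $\rho$ is absolutely continuous. For almost
every $t\in(0,T)$, therefore, $\rho'(t)$ exists, $X$ and $Y$ have the stated
$L^2$ derivatives, and both \eqref{eq:fixed-time} and the Lipschitz bound
hold. Fix such a $t$.

Let $\mu_t(\mathrm dx)K(x,\mathrm dy)$ be an optimal coupling of $\mu_t$ and
$\nu_t$. On $\Omega\times\Hsp$ with the probability
$\Pp(\mathrm d\omega)K(X_t(\omega),\mathrm dy)$, define
$\widetilde Y_s=\Phi_{t,s}(y)$ for $s\ge t$. This process has the law of
$(Y_s)_{s\ge t}$, so its right $L^2$ derivative at $t$ is
$w(t,\widetilde Y_t)$. The kernel depends on $\omega$ only through $X_t$, so
$\Ee[U_t\mid X_t,\widetilde Y_t]=v^\star(t,X_t)$.

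We have $\rho(s)^2\le\Ee\norm{\widetilde Y_s-X_s}_{\Hsp}^2$ for $s\ge t$, with
equality at $s=t$. Comparing right derivatives gives
\begin{align*}
 \rho(t)\rho'(t)
 &\le\Ee\inner{\widetilde Y_t-X_t}{w(t,\widetilde Y_t)-U_t}_{\Hsp}\\
 &=\Ee\inner{\widetilde Y_t-X_t}{w(t,\widetilde Y_t)-v^\star(t,X_t)}_{\Hsp}
 \le L(t)\rho(t)^2+\epsilon(t)\rho(t),
\end{align*}
where we added and subtracted $w(t,X_t)$ in the last step. Thus
$\rho'(t)\le L(t)\rho(t)+\epsilon(t)$ if $\rho(t)>0$. If $\rho(t)=0$, then $t$
is an interior minimum, so $\rho'(t)=0$ and the same inequality holds. Since
$\rho(0)=0$, the Gr\"onwall and Cauchy--Schwarz inequalities yield
\[
 \sup_{t\le T}\rho(t)\le e^\Lambda\int_0^T\epsilon(t)\dd t
 \le Te^\Lambda\norm{w(\xi)-V}.
\]
Now apply \eqref{eq:pythagoras}.
\end{proof}

\begin{remark}[Marginal preservation]
No regularity of $v^\star$ was assumed. If $v^\star$ has a representative
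satisfying Assumption~\ref{ass:stable}, then $w=v^\star$ gives
$(\Phi_{0,t})_\#\mu_0=\mu_t$. In \cite[Theorem~4.4]{shikhman}, this identity
is a further application of superposition.
\end{remark}

\subsection{Statistical, numerical, and endpoint errors}

The remaining steps follow \cite[Theorems~7.3 and~8.5]{shikhman}. We include
them so that the end-to-end bound is proved in full. The statistical estimate
is the usual Bernstein and covering argument, applied here to a difference of
two losses so that one tail suffices.

\begin{proposition}[Oracle bound]
\label{prop:oracle}
Let $f_\theta:[0,T]\times\Hm\to\Hm$ be fields indexed by a nonempty subset
$\Theta$ of the Euclidean ball of radius $R$ in $\R^p$. Suppose that almost
surely, for all $\theta,\theta'\in\Theta$,
\[
 \norm{f_\theta(\xi_m)}_{\Hsp}\le B,\quad
 \norm{A_mU_\tau}_{\Hsp}\le B,\quad
 \norm{f_\theta(\xi_m)-f_{\theta'}(\xi_m)}_{\Hsp}\le G\norm{\theta-\theta'}_2 .
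\]
Let $\widehat\theta$ minimize, to within $\varepsilon_{\rm opt}$, the mean
squared loss on $n$ independent copies of $(\xi_m,A_mU_\tau)$. For
$0<\delta<1$, put $q=p\log(1+2n)+\log(2/\delta)$, and write
$r_\theta=\cL_m(f_\theta)-\cL_m(v_m^\star)$. With probability at least
$1-\delta$,
\begin{equation}
\label{eq:oracle}
 r_{\widehat\theta}\le2\inf_{\theta\in\Theta}r_\theta
 +\frac32\varepsilon_{\rm opt}+\frac{10BGR}{n}+\frac{40cB^2q}{n},
\end{equation}
where $c=2$ in general and $c=1$ if the class contains $v_m^\star$.
\end{proposition}

\begin{proof}
Let $P$ and $P_n$ be the population and sample means. Bernstein's inequality
\cite[Section~2.8]{blm} states that if $\abs{\Delta-P\Delta}\le b$, then
$P\Delta-P_n\Delta\le\sqrt{2qP(\Delta^2)/n}+bq/(3n)$ with probability at least
$1-e^{-q}$.

Fix $\theta_0\in\Theta$, with $r_{\theta_0}=0$ in the case $c=1$. Let
$\Delta_\theta$ be the loss of $f_\theta$ minus that of $f_{\theta_0}$. Then
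$P\Delta_\theta=r_\theta-r_{\theta_0}$, and we may take $b=8B^2$. Since
$\abs{\Delta_\theta}\le4B\norm{f_\theta(\xi_m)-f_{\theta_0}(\xi_m)}_{\Hsp}$,
\eqref{eq:pythagoras} gives
$P(\Delta_\theta^2)\le16cB^2(r_\theta+r_{\theta_0})$. By the
arithmetic--geometric mean inequality, the Bernstein bound is at most
$(r_\theta+r_{\theta_0})/3+80cB^2q/(3n)$. Rearranging,
\[
 r_\theta\le2r_{\theta_0}+\tfrac32P_n\Delta_\theta+40cB^2q/n .
\]
With probability at least $1-\delta$, this holds at all points of an
$R/n$-net in $\Theta$ of cardinality at most $(1+2n)^p$. The loss is
$4BG$-Lipschitz in the parameter, so the net point $\theta$ nearest to
$\widehat\theta$ satisfies $P_n\Delta_\theta\le\varepsilon_{\rm opt}+4BGR/n$
and $r_{\widehat\theta}\le r_\theta+4BGR/n$. This proves \eqref{eq:oracle}
with $r_{\theta_0}$ in place of the infimum. As $r_{\theta_0}$ decreases to
the infimum, the events defined by this inequality decrease to the event
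\eqref{eq:oracle}.
\end{proof}

In the final statement, the generated laws are conditional on the training
data.

\begin{theorem}[End-to-end bound]
\label{thm:end-to-end}
Let Assumptions~\ref{ass:interpolation} and~\ref{ass:reconstruction} hold, and
let the trained field $\widehat v_m$ satisfy Assumption~\ref{ass:stable} on
$\Hm$ with constant $\widehat\Lambda$. Let $\widehat\mu_{m,T}$ be the law at
time $T$ of its flow started from $\mu_0^m$. Suppose a solver returns a law
$\widetilde\mu_{m,T}$ that can be coupled to $\widehat\mu_{m,T}$ with
root-mean-square error at most $\varepsilon_{\rm sol}$. If
$\cL_m(\widehat v_m)-\cL_m(v_m^\star)\le\mathfrak R$ with probability at least
$1-\delta$, then on the same event
\[
 W_2(\widetilde\mu_{m,T},\mu_1)
 \le\varepsilon_{\rm sol}+Te^{\widehat\Lambda}\sqrt{\mathfrak R}
 +\norm{A_mX_T-X_T}_{L^2(\Pp;\Hsp)}+W_2(\mu_T,\mu_1).
\]
For $\widehat v_m=f_{\widehat\theta}$ as in Proposition~\ref{prop:oracle}, one
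may take $\mathfrak R$ to be the right side of \eqref{eq:oracle}.
\end{theorem}

\begin{proof}
The pair $(A_mX,A_mU)$ satisfies Assumption~\ref{ass:interpolation} in $\Hm$,
with target $v_m^\star$ and risk $\cL_m$. Theorem~\ref{thm:stability} gives
$W_2(\widehat\mu_{m,T},\mu_T^m)\le Te^{\widehat\Lambda}\sqrt{\mathfrak R}$.
The pair $(A_mX_T,X_T)$ couples $\mu_T^m$ and $\mu_T$. Sum the distances along
the chain $\widetilde\mu_{m,T}$, $\widehat\mu_{m,T}$, $\mu_T^m$, $\mu_T$,
$\mu_1$.
\end{proof}

The proof applies equally to finite-rank reconstructions in the setting of
Corollary~\ref{cor:point}, since $A_mX$ is again an interpolation in $\Hm$.

\section{Discussion}
\label{sec:discussion}

Both simplifications use the same property of a regression target: it can
replace the label in an inner product with any variable that carries no
further information about the label. In Theorem~\ref{thm:main}, that variable
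is a continuous function of the observation, and then the target itself. In
Theorem~\ref{thm:stability}, it is the displacement in an optimal coupling.
The first use removes the approximation of $v^\star$, and the second removes
the construction of its characteristics.

We have not revisited the neural-operator estimates, the pathwise flow
results, or the Gaussian examples of \cite{shikhman}. The coupling argument
controls marginal laws only. A representation of the population law by
solutions of an irregular ODE still calls for the superposition principle,
but the error bounds do not depend on such a representation.

\end{document}
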